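\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}

\begin{frontmatter}

\title{A short proof of the Barbu--Tubaro theorem on relay controllability with high probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Barbu and Tubaro on the equation
$dX+A(t)X\,dt=\sigma(X)\,dW+B(t)u\,dt$ in $\R^n$. If $\sigma$ is Lipschitz, $A$ and $B$ are continuous, $BB^*\ge\gamma^2I$ with $\gamma>0$, and $\sigma(y)=0$, then a relay feedback of amplitude $\rho$ brings the state to $y$ by a prescribed time with probability $1-O(1/\rho)$. For every $\rho>0$, the controller is obtained as a fixed point of an explicit nonexpansive map on bounded adapted controls. The proof uses the classical theory of Lipschitz stochastic equations, two applications of It\^o's formula and the contraction principle.
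\end{abstract}

\begin{keyword}
stochastic equation\sep controllability\sep relay feedback\sep nonexpansive map
\MSC[2020] 60H10\sep 93B05\sep 93B52\sep 47H09
\end{keyword}

\end{frontmatter}

\section{Introduction}

Let the state of a control system obey the It\^o equation
\begin{equation}\label{state}
\begin{array}{l}
dX+A(t)X\,dt=\sigma(X)\,dW+B(t)u\,dt,\quad t\ge0,\\
X(0)=x\in\R^n,
\end{array}
\end{equation}
under the following assumptions.
\begin{enumerate}[(i)]
\item The map $\sigma\colon\R^n\to\R^{n\times d}$ is Lipschitz and vanishes at the target $y\in\R^n$.
\item The maps $A\colon[0,\infty)\to\R^{n\times n}$ and $B\colon[0,\infty)\to\R^{n\times m}$ are continuous, and there is $\gamma>0$ with
\begin{equation}\label{rank}
B(t)B^*(t)\ge\gamma^2I,\quad t\ge0.
\end{equation}
\item $W$ is a standard $d$-dimensional Brownian motion on $(\Omega,\mathcal F,\P)$, with completed natural filtration $(\mathcal F_t)_{t\ge0}$.
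\end{enumerate}
A \emph{control} is a progressively measurable $\R^m$-valued process $u$, and $X^u$ is the state it produces.

\paragraph{Problem 1} For a given horizon $T>0$, find a bounded control in feedback form under which the state reaches $y$ by time $T$ with probability close to one.

\medskip
Barbu and Tubaro \cite[Theorem 2.1]{BT} solved this problem with a relay feedback; for earlier work on linear $\sigma$, see \cite{WYYY}. Their result is Theorem \ref{main} below, and our purpose is to prove it more simply.

The main difficulty is that the relay is discontinuous, so the closed loop is a multivalued stochastic equation (see \cite{PR} for the general theory). In \cite{BT} the relay is treated as a time-dependent $m$-accretive operator and replaced by its Yosida approximations. The resulting states are shown to converge by Burkholder--Davis--Gundy estimates, a weak$^*$ limit of the drifts is extracted, and this limit is identified by maximal monotonicity.

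Here the unknown is the control rather than the state. One energy inequality for the open loop equation \eqref{state} shows that the feedback law is the fixed point equation of a nonexpansive map. This inequality and a short lemma on Hilbert spaces, proved below, replace all the steps just listed.

The separate ingredients are classical. The lemma is due to Browder \cite{Br}, and its proof to Halpern \cite{Ha}. Writing a variational inequality by means of a projection is standard \cite{KS}, and the energy inequality is a stochastic form of the link between passivity and contractivity in feedback theory \cite{DV}. Monotonicity in spaces of processes was used for equations with linear multiplicative noise in \cite{BR}. For the hitting time we keep the idea of \cite{BT,BBT}, which is to apply It\^o's formula to a smoothed distance from the target. We take expectations before removing the smoothing, so that no limit of stochastic integrals is needed, and we dispense with the supermartingale step of \cite{BT}.

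\section{The main result}

We write $|\cdot|$ for the Euclidean norm of a vector and the Hilbert--Schmidt norm of a matrix. Given $T>0$, fix $a,b,L\ge0$ such that
\[
|A(t)z|\le a|z|,\qquad |B^*(t)z|\le b|z|,\qquad |\sigma(z)-\sigma(z')|\le L|z-z'|
\]
for all $t\in[0,T]$ and $z,z'\in\R^n$. For $p\in\R^m$, let $\sign p=\{p/|p|\}$ if $p\ne0$, and let $\sign0$ be the closed unit ball of $\R^m$.

\begin{Theorem}[Barbu--Tubaro]\label{main}
Suppose {\rm(i)--(iii)}, and fix $T>0$ and $x\in\R^n$. Take any $C^*>0$ with $C^*\ge a+L^2/2$, and put $\eta=\gamma/C^*$. For every $\rho>0$ there is a control $u^*$, with $|u^*|\le\rho$, which is related to its state $X=X^{u^*}$ by the feedback law
\begin{equation}\label{relay}
u^*(t)\in-\rho\,\sign\big(B^*(t)(X(t)-y)\big),\quad t\in(0,T),
\end{equation}
and for which the hitting time $\tau=\inf\{t\ge0:X(t)=y\}$ satisfies
\begin{equation}\label{bound}
\P(\tau\le T)\ge1-\frac1{\rho\eta}\Big(|y|+\frac{|x-y|}{1-e^{-C^*T}}\Big).
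\end{equation}
\end{Theorem}

The constants $C^*$ and $\eta$ do not depend on $\rho$, $x$ or $y$. The event $\{\tau\le T\}$ involves only the path on $[0,T]$, so we work on this interval.

The construction rests on the following observation. Let $\Pi$ be the nearest point projection of $\R^m$ onto the ball $\{|v|\le\rho\}$; it is $1$-Lipschitz. For $u,p\in\R^m$,
\begin{equation}\label{proj}
u\in-\rho\,\sign p\quad\Longleftrightarrow\quad u=\Pi(u-p).
\end{equation}
Indeed, both sides say that $|u|\le\rho$ and that $\langle p,v-u\rangle\ge0$ whenever $|v|\le\rho$. Thus the discontinuous law \eqref{relay} becomes a fixed point equation for the map
\begin{equation}\label{N}
Nu=\Pi\big(u-B^*(X^u-y)\big).
\end{equation}

\section{Proof of Theorem \ref{main}}

We use the classical theorem on equations with Lipschitz coefficients \cite[Chapter 2]{Kr} in this form. For each bounded control $u$, equation \eqref{state} has a unique continuous adapted solution $X^u$, and $\E\sup_{t\le T}|X^u(t)|^q<\infty$ for all $1\le q<\infty$. In particular, the stochastic integrals arising below are martingales. Changing $u$ on a $dt\otimes d\P$-null set does not change $X^u$.

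\begin{Proposition}\label{exist}
Under {\rm(i)--(iii)}, for all $T,\rho>0$ and $x\in\R^n$ there is a control $u^*$ satisfying \eqref{relay} with $X=X^{u^*}$. Any two such controls produce the same state on $[0,T]$.
\end{Proposition}

We first derive \eqref{bound} for such a control, and then construct it.

\begin{proof}[Proof of \eqref{bound}]
Put $Z=X-y$. From \eqref{relay}, \eqref{rank} and $\sigma(y)=0$ we get
\begin{equation}\label{two}
\langle Bu^*,Z\rangle=-\rho|B^*Z|\le-\rho\gamma|Z|,\qquad|\sigma(X)|\le L|Z|.
\end{equation}
For $\eps>0$, the function $f(z)=(|z|^2+\eps)^{1/2}$ has gradient $z/f$ and Hessian $I/f-zz^*/f^3\le I/f$. By It\^o's formula, \eqref{two} and $|z|\le f(z)$, the drift of $V=f(Z)$ is at most
\[
\frac{-\langle AZ+Ay,Z\rangle+\langle Bu^*,Z\rangle+\frac12|\sigma(X)|^2}{V}
\le C^*V+C^*|y|-\rho\gamma\frac{|Z|}{V}.
\]
The factor $e^{-C^*t}$ removes the term $C^*V$, and so
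\[
0\le e^{-C^*T}\,\E V(T)\le f(x-y)+\int_0^Te^{-C^*t}\Big(C^*|y|-\rho\gamma\,\E\frac{|Z(t)|}{V(t)}\Big)dt.
\]
As $\eps\downarrow0$, the expectation under the integral increases to $\P(Z(t)\ne0)$, which is at least $\P(\tau>T)$. By monotone convergence,
\[
\frac{\rho\gamma}{C^*}\,(1-e^{-C^*T})\,\P(\tau>T)\le|x-y|+(1-e^{-C^*T})|y|.
\]
This is \eqref{bound}.
\end{proof}

\begin{Lemma}[Browder]\label{fix}
Let $K$ be a closed bounded convex subset of a real Hilbert space, with $0\in K$. If $N\colon K\to K$ satisfies $\|Nu-Nv\|\le\|u-v\|$ for all $u,v\in K$, then $N$ has a fixed point.
\end{Lemma}

\begin{proof}
For $\eps>0$ the map $(1+\eps)^{-1}N$ is a strict contraction of $K$, so there is $u_\eps\in K$ with $Nu_\eps=(1+\eps)u_\eps$. If $0<\delta<\eps$ and $h=u_\delta-u_\eps$, then
\[
\|h\|^2\ge(Nu_\delta-Nu_\eps,h)=(1+\delta)\|h\|^2-(\eps-\delta)(u_\eps,h).
\]
Hence $(u_\eps,h)\ge0$, that is,
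\[
\|u_\delta-u_\eps\|^2\le\|u_\delta\|^2-\|u_\eps\|^2.
\]
The bounded quantity $\|u_\eps\|^2$ is therefore monotone in $\eps$ and converges as $\eps\downarrow0$. By the same inequality $u_\eps$ is Cauchy, and its limit $u\in K$ satisfies $Nu=u$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{exist}]
Let $\lambda=2a+L^2+b^2+1$. For square integrable progressively measurable processes, with values in $\R^m$ or in $\R^n$, set
\[
(g,h)=\E\int_0^Te^{-\lambda t}\langle g(t),h(t)\rangle\,dt,\qquad\|g\|^2=(g,g).
\]
In the resulting Hilbert space of controls, the set $K=\{u:|u|\le\rho\text{ a.e.}\}$ is closed, bounded and convex, and contains $0$. The map \eqref{N} sends $K$ into $K$.

Take $u,v\in K$ and write $w=u-v$ and $D=X^u-X^v$. Since $D(0)=0$, It\^o's formula for $e^{-\lambda t}|D(t)|^2$ gives
\begin{align*}
0\le e^{-\lambda T}\,\E|D(T)|^2
&=2(w,B^*D)-2(AD,D)+\|\sigma(X^u)-\sigma(X^v)\|^2-\lambda\|D\|^2\\
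&\le2(w,B^*D)-\|B^*D\|^2-\|D\|^2,
\end{align*}
where the same weighted norm is used for matrices, and the last step is the choice of $\lambda$. As $\Pi$ is $1$-Lipschitz, it follows that
\begin{equation}\label{key}
\|Nu-Nv\|^2\le\|w-B^*D\|^2\le\|u-v\|^2-\|X^u-X^v\|^2.
\end{equation}

By Lemma \ref{fix}, $N$ has a fixed point $u\in K$; choose a version with $|u|\le\rho$ everywhere. With $p=B^*(X^u-y)$, define $u^*=-\rho p/|p|$ where $p\ne0$, and $u^*=u$ elsewhere. By \eqref{proj}, $u^*=u$ a.e. Hence $X^{u^*}=X^u$, and \eqref{relay} holds.

Finally, two controls $u,v$ obeying the feedback law are both fixed by $N$, so \eqref{key} gives $\|X^u-X^v\|=0$. By continuity their states are indistinguishable.
\end{proof}

The proof of Theorem \ref{main} is now complete.

\begin{Remark}\label{stay}
In the setting of Theorem \ref{main}, the lower bound \eqref{bound} also holds for $\P(X(T)=y)$. If $\rho\gamma<a|y|$, the bound is negative and there is nothing to prove. If $\rho\gamma\ge a|y|$, then by \eqref{two} the drift of $S(t)=e^{-2C^*t}|Z(t)|^2$ is at most
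\[
2e^{-2C^*t}(a|y|-\rho\gamma)|Z(t)|\le0.
\]
So $S$ is a continuous nonnegative supermartingale. For $t\le T$, optional sampling gives
$\E[S(t)\mathbf 1_{\{\tau\le t\}}]\le\E[S(\tau\wedge t)\mathbf 1_{\{\tau\le t\}}]=0$.
In this case, therefore, $X=y$ on $[\tau,T]$ almost surely on $\{\tau\le T\}$.
\end{Remark}

\section{An example}

For small $\rho$ the state may leave the target. Take the scalar equation
\[
dX+X\,dt=(X-1)\,dW+u\,dt,\qquad x=y=1,
\]
for which $a=\gamma=1$. Let $0<\rho<1$ and $\Gamma(t)=\exp(W(t)-3t/2)$. The constant control $u^*=\rho$ produces
\[
X(t)=1-(1-\rho)\,\Gamma(t)\int_0^t\Gamma(s)^{-1}ds<1,\quad t>0.
\]
It therefore satisfies \eqref{relay}, and $X$ is the closed loop state. Here $\tau=0$, yet $X(t)\ne y$ for all $t>0$.

So the condition $\rho\gamma\ge a|y|$ for remaining at $y$ cannot be omitted from Remark \ref{stay}. In particular, the intermediate assertion in the proof in \cite{BT} that $X=y$ after time $\tau$ needs a restriction on $\rho$, although the theorem itself does not. The example also shows that one cannot obtain Proposition \ref{exist} for all $\rho$ by solving the closed loop up to $\tau$ and holding the state at $y$ afterwards.

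\section{Conclusion}

Under (i)--(iii), existence of the relay controller and uniqueness of its state follow, for every amplitude $\rho>0$, from the single inequality \eqref{key} and an elementary fixed point lemma. One further use of It\^o's formula gives the Barbu--Tubaro estimate \eqref{bound} with explicit constants.

\end{document}
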